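# Sharp Memory–Risk Laws for Sparse and Dense Self-Exciting Hypergraph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor for a dynamic hypergraph must summarize who has appeared with whom. We determine, to leading order, how small that summary can be for a linear self-exciting stream. Groups of fixed size $r$ arrive on $n\to\infty$ nodes, and the probability of a group grows with the exponentially discounted counts of its $k$-subsets (pairs, for $k=2$). We compute the largest share of the Bayes log-loss gain that any recurrent model with a given memory can retain, in two regimes.

On sparse streams, with time constant $n^{\tau}$ for $0<\tau<k$ and a fixed excitation coefficient, a cache of recent history is optimal. For pairs and $r\ge3$, it should hold whole groups if $\tau<2r/(r+1)$ and individual pairs otherwise.

On dense streams, with mean count $\mu\to\infty$ and fixed subcritical feedback, the full gain costs $\frac12\log_2\mu$ bits per subset. Offline, $O(1)$ bits per subset retain any fixed share below one. With a smaller streaming budget, the optimal share solves a Riccati equation and is attained by counters that rotate among the subsets. The crossover between the regimes is not treated.

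## 1 Introduction

Whether a node joins a group depends on its history with the members. Temporal graph networks keep this history in node memories (Rossi et al., 2020), in random projections (Lu et al., 2024), or in the raw node–hyperedge records, known as the star expansion. Anonymous (2027) ask what a model has to retain. They show that a table of discounted statistics, including one entry per pair, suffices for Bayes prediction. They also show that certain node-memory readouts cannot be exact on all histories.

These results leave the size of the necessary state open. The table may be far larger than needed. A model that errs on a worst-case history may be nearly optimal on the histories that actually occur. In particular, the results do not say whether a learned compression can beat both the raw records and the table.

We answer this for a self-exciting stream of groups. A model is any machine with a bounded number of states, and it is scored by log-loss on the stream itself. Table 1 gives the answer for pairs.

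**Table 1:** Optimal memories for pair terms and fixed group size $r\ge3$. The time constant is $\theta=n^{\tau}$, the mean pair count is $\mu$, and memory is in nats.

| Regime | An optimal memory | Cost |
|---|---|---|
| $0<\tau<\frac{2r}{r+1}$, fixed excitation coefficient | recent groups | $(r-\tau)\log n$ per group |
| $\frac{2r}{r+1}<\tau<2$, fixed excitation coefficient | recent pairs | $(2-\tau)\log n$ per pair |
| $\tau>2$, fixed subcritical feedback | rotating counters | $\frac12\log\mu$ per active counter |

The dense case is the harder one. A self-exciting stream keeps revealing its own past, so a model can relearn what it has forgotten. Lower bounds for independent data therefore do not apply, and the optimal trade-off is nonlinear.

We make three contributions.

- For sparse streams with a fixed excitation coefficient, we find the limiting memory–risk curve and the threshold between storing groups and storing subsets (Theorem 1).
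- For dense streams, we find the limiting curve at every fixed subcritical feedback strength (Theorem 2).
- On the dense streams, we show that a feature with zero protocol leakage can raise a small model from almost none of the Bayes gain to almost all of it (Corollary 2).

## 2 Related Work

**Dynamic hypergraphs.** Our process is a linear Hawkes process (Hawkes, 1971) driven by subset repetition, a standard statistic of relational hyperevent models (Lerner & Lomi, 2023). It is an additive, joins-only relative of the family of Anonymous (2027). Their Proposition 3(ii) concerns exact, worst-case prediction by restricted readouts. Our bounds are average-case, cover every fixed accuracy and allow any readout. Bresler et al. (2025) locate the density up to which a random hypergraph can be recovered from its graph projection. Our threshold $2r/(r+1)$ is the same density, now appearing as the point where the optimal lossy memory changes.

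**Streaming memory.** Braverman et al. (2020, 2024) prove that tracking many sums of independent coins to high constant accuracy takes logarithmic memory per sum. We use their accounting of information by the age of the input.

The closest work is Wu et al. (2026). They obtain minimax rates, up to constants, for estimating a fixed Gaussian mean from independent samples with bounded memory. They also use Gaussian-smoothed entropy, modular counters and reused workspace. In our normalization, their Fisher information bound allows twice the retained share that Lemma 4 allows. We need the sharp constant, and we need it for a moving target that generates its own observations.

Feng & Meng (2026) separate offline from recursive memory, up to constants, for moving-window counts. Sharan et al. (2018) bound the window length sufficient for prediction. To our knowledge, no earlier work gives a sharp memory–risk curve for a self-exciting stream.

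**Filtering.** Our dense machine is a Kalman filter with intermittent observations (Sinopoli et al., 2004). The converse is a bounded-memory analogue of the posterior Cramér–Rao recursion (Tichavský et al., 1998).

## 3 Self-Exciting Incidence Streams

**Groups and counts.** Fix $1\le k\le r$. A *group* $f$ is an $r$-subset of $n$ nodes, and $\pi$ is the uniform law on groups. The letter $U$ ranges over $k$-subsets. Put

$$N=\binom nk,\qquad R=\binom rk,\qquad p=R/N,$$

and let $\mathbf 1_f\in\{0,1\}^N$ mark the $k$-subsets of $f$. For a time constant $\theta$, set $\gamma=1-1/\theta$ and $\mu=p\theta$. The discounted counts of a stream $f_1,f_2,\dots$ are

$$m_0=\mu\mathbf 1,\qquad m_t=\gamma m_{t-1}+\mathbf 1_{f_t}.$$

Their average over $U$ is always $\mu$.

**The process.** Let $\mathcal F_t=\sigma(f_1,\dots,f_t)$. Given an *excitation coefficient* $b>0$ whose *feedback* $\kappa=b\mu$ is subcritical, meaning $R\kappa<1$, we draw

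$$\mathbb P(f_{t+1}=f\mid\mathcal F_t)=\pi(f)\Big(1-R\kappa+b\sum_{U\subseteq f}m_t(U)\Big).\tag{1}$$

Equivalently, with probability $R\kappa$ the next group repeats a $k$-subset drawn in proportion to $m_t$ and completes it uniformly. Otherwise the group is uniform.

**Machines.** A *machine with memory $S$* has states $M_t=\mathrm{upd}_t(M_{t-1},f_t)$, each taking at most $e^S$ values. Its maps are arbitrary. They and the readout may depend on the parameters, the clock and a random seed independent of the stream, all free of charge. Anything else kept between groups counts as state, including neighbor lists. Logarithms are natural.

**Risk.** For a summary $\Omega$ of $\mathcal F_t$, the log-loss that its best readout saves over $\pi$ is the *gain*

$$\Gamma_t(\Omega)=\mathbb E\,\mathrm{KL}\big(\mathbb P(f_{t+1}\in\cdot\mid\Omega)\,\|\,\pi\big).$$

Fix evaluation times $T=T_n$ with $T/\theta\to\infty$. The *optimal share* is

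$$\rho_n(S)=\sup_{\text{machines with memory }S}\ \frac{\Gamma_T(M_T)}{\Gamma_T(\mathcal F_T)}.$$

Suppose the members of a group join in uniformly random order, and the readout sees those who have already joined. By the chain rule, the $r$ optimal join log-losses add up to the group's log-loss plus $\log r!$. Thus $\rho_n$ is also the optimal share for predicting who joins next.

## 4 What a Predictor Must Retain

### 4.1 Sparse streams

Write

$$\Psi(x)=(1+x)\log(1+x)-x,\qquad \Phi(y)=\int_0^y\Psi(be^{-u})\,du.$$

**Theorem 1** (Sparse law). *Fix $r$, $k$, $b>0$, $\tau\in(0,k)$ and $\sigma\ge0$. Let $n\to\infty$ with $\log\theta/\log n\to\tau$ and $S/(\theta\log n)\to\sigma$. Then*

$$\rho_n(S)\to\frac{\Phi(\sigma/c)}{\Phi(\infty)},\qquad c=\min\{\,r-\tau,\ R(k-\tau)\,\}.$$

This is the share obtained by remembering the last $\sigma\theta/c$ groups and nothing else. The two terms of $c$ are the prices of storing a group whole and of storing its $R$ subsets separately. No sketch or learned embedding improves on the cheaper option at leading order.

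The proof (Appendix A.2) shows that any useful memory can be cheaply refined to a list of subsets that really occurred. A bound on the overlaps between groups then gives the price of such a list.

### 4.2 Dense streams

**Theorem 2** (Dense law). *Fix $r$, $k$, $\kappa\in(0,1/R)$ and $\sigma\in[0,1]$. Let $n\to\infty$ with $\mu\to\infty$, $b=\kappa/\mu$ and $S/(\frac N2\log\mu)\to\sigma$. Then $\rho_n(S)$ converges to the unique $\rho\in[0,1]$ with*

$$\rho=\sigma\left(1+\frac{\kappa(1-\rho)}{2(1-\kappa)}\right)^2.\tag{2}$$

Equivalently, $\rho=1-2(1-\kappa)P_\sigma$, where $P_\sigma$ is the nonnegative root of the Riccati polynomial

$$\mathcal R(u)=1-2(1-\kappa)u-\sigma(1+\kappa u)^2.\tag{3}$$

Here $u$ is the normalized error variance of a count. The first two terms describe new noise and its decay. The last describes what is learned by counting a share $\sigma$ of the subsets. Its factor $(1+\kappa u)^2$ arises because new counts also measure the forgotten part of the old ones. Consequently $\rho>\sigma$ whenever $0<\sigma<1$.

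The proof (Appendices A.3 and A.4) first shows that, over a short window, any machine retains at most about a share $\sigma$ of the new noise. It then converts this into the recursion behind (3), without assuming that the machine is linear or that its posterior is Gaussian.

### 4.3 Consequences

**Corollary 1** (Cost of Bayes prediction). *For the streams of Theorem 1, $\rho_n\to0$ if and only if $S=o(\theta\log n)$, and $\rho_n\to1$ if and only if $S/(\theta\log n)\to\infty$. For the streams of Theorem 2, $\rho_n\to0$ if and only if $S=o(N\log\mu)$, and $\rho_n\to1$ if and only if $S\ge(\frac12-o(1))N\log\mu$.*

For example, take a sparse stream with $\tau>1$. A model whose whole state has polylogarithmically many bits per node retains a vanishing share, whatever its readout.

Anonymous (2027) define the leakage of a feature as the information it adds to the history about the target. Every function of the history therefore has leakage zero.

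**Corollary 2** (Zero leakage can change the score). *For the streams of Theorem 2 and every $\varepsilon>0$, there is an $\mathcal F_T$-measurable feature of $O_\varepsilon(N)$ bits that retains a share at least $1-\varepsilon$ for large $n$. Every machine with $O(N)$ bits retains a share $o(1)$.*

A comparison at equal memory must therefore also charge for the memory used to compute the input features.

## 5 Machines That Attain the Laws

Neither machine depends on $T$. Each approaches the optimal share as its accuracy parameter tends to zero after $n\to\infty$.

**Epoch cache (sparse).** Cut time into epochs of $\lceil\varepsilon\theta\rceil$ steps. Keep the current epoch and the previous $J$, with $J$ the largest integer such that $(J+1)\varepsilon c<\sigma$. Store each epoch as an unordered multiset of groups or of $k$-subsets, whichever is cheaper.

**Rotating counters (dense).** The machine estimates $X_t=(m_t-\mu\mathbf 1)/\sqrt\mu$ by a vector $\widehat X$, initially zero. Cut time into windows of $L=\lfloor\delta\theta\rfloor$ steps. In each window:

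1. Use the seed to draw a fresh uniform set $\mathcal S$ of $\lfloor\sigma N\rfloor$ subsets.
2. Count the occurrences of each $U\in\mathcal S$ modulo $\lceil2\sqrt\mu/\delta^2\rceil+1$.
3. Decode each count to the representative nearest $pL$. Subtract $pL$ and divide by $\sqrt\mu$ to get $\widetilde\Xi(U)$.
4. With $\lambda=(1-(1-\kappa)/\theta)^L$ and $\beta=1+\kappa P_\sigma$, update coordinatewise

$$\widehat X\leftarrow\lambda\widehat X+\beta\,\mathbf 1_{\mathcal S}\cdot(\widetilde\Xi-\kappa\delta\widehat X),\tag{4}$$

and round each entry to the nearest point of $\delta^2\mathbb Z\cap[-\delta^{-2},\delta^{-2}]$.

The memory is $\frac{\sigma N}2\log\mu+O_\delta(N)$. Almost all of it goes to the running counters.

## 6 Conclusion

For the process (1), the best bounded memory is a cache on sparse streams and a rotating set of counters on dense ones. The results hold for fixed group size and known parameters, and they ignore computation time. They do not cover the crossover $\theta=n^{k+o(1)}$ with bounded $\mu$, sparse streams whose coefficient $b$ grows with $n$, or roles and departures.

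## A Proofs

For a random vector $Y\in\mathbb R^N$, let $\|Y\|_q^q=N^{-1}\sum_U\mathbb E|Y(U)|^q$. Write $\|Y\|=\|Y\|_2$, with inner product $\langle\!\langle\cdot,\cdot\rangle\!\rangle$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Vector error terms are measured in $\|\cdot\|$.

Implied constants depend only on the fixed parameters of the theorem. Terms $o(1)$ refer to $n\to\infty$ with auxiliary parameters fixed, and are uniform over times and machines. In the converses we may therefore condition on the seed and take the machine to be deterministic.

We write $h$ for differential entropy and $G$ for a standard Gaussian vector independent of everything else. *DV* is the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.

### A.1 Moments and gains

Let

$$\phi_f=\mathbf 1_f-p\mathbf 1,\qquad \widetilde\Sigma=\mathbb E_\pi\mathbf 1_f\mathbf 1_f^\top,\qquad \Sigma=\mathbb E_\pi\phi_f\phi_f^\top,\qquad D=\Sigma/p-I.$$

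The matrix $\widetilde\Sigma$ is symmetric and nonnegative with row sums $Rp$. It agrees with $\Sigma$ on $\mathbf 1^\perp$, which contains every $\phi_f$ and $X_t$. Hence $0\preceq\Sigma\preceq RpI$.

Each column of $\widetilde\Sigma/p-I$ has nonnegative entries of size $O(1/n)$ that sum to $R-1$. Therefore

$$|D\phi_f|^2=O(1/n)\quad\text{for all }f,\qquad \|DG\|=o(1).$$

Put $g=1-(1-\kappa)/\theta$, and let $z_t$ be $\phi_{f_t}/\sqrt\mu$ minus its conditional mean given $\mathcal F_{t-1}$. By (1), that mean is $\frac\kappa\theta(I+D)X_{t-1}$. So

$$X_t=(\gamma I+b\Sigma)X_{t-1}+z_t=gX_{t-1}+\tfrac\kappa\theta DX_{t-1}+z_t.\tag{5}$$

For a time interval $B$, write $f_B$ for its groups, $\Xi_B=\sum_{j\in B}\phi_{f_j}/\sqrt\mu$ and $Z_B=\sum_{j\in B}z_j$.

**Lemma 1** (Moments). *Parts (a) and (b) hold in both regimes, and (c) in the dense regime.*

*(a) $\|X_t\|=O(1)$, $\|DX_t\|=o(1)$ and $\|z_t\|^2=(1+o(1))/\theta$.*

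*(b) Uniformly in $t$ and $L$,*
$$X_{t+L}=g^LX_t+\sum_{j=1}^Lg^{L-j}z_{t+j}+o(1).$$
*The same holds with $\phi_{f'_{t+j}}/\sqrt\mu$ in place of $z_{t+j}$, for suitably coupled i.i.d. uniform groups $f'_{t+j}$ independent of $\mathcal F_t$.*

*(c) $\|X_t\|_4=O(1)$. If $|B|=\alpha\theta$ with $1/\mu\le\alpha\le1$, then $\|\Xi_B-Z_B\|_4=O(\alpha)$, $\|\Xi_B\|_4=O(\sqrt\alpha)$ and $\|D\Xi_B\|=o(\sqrt\alpha)$.*

*Proof.* (a) The $z_t$ are martingale differences with $\|z_t\|^2\le1/\theta$ and $\|Dz_t\|^2=O(1/(n\theta))$. The matrix $\gamma I+b\Sigma$ commutes with $D$ and has norm at most $1-(1-R\kappa)/\theta$. Summing orthogonal increments in (5) gives the first two bounds. The conditional mean removed from $z_t$ then has norm $O(1/\theta)$, which gives the third.

(b) Iterate the second form of (5) and use (a). The expected $\chi^2$-divergence of (1) from $\pi$ is $O(b^2\mu)$, which is $o(1)$ in both regimes. Maximal coupling at each step therefore gives $\mathbb P(f_j\ne f_j')=o(1)$. The differences $z_j-\phi_{f'_j}/\sqrt\mu$ are martingale differences of squared norm $o(1/\theta)$.

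(c) The conditional variance of $z_j(U)$ is at most $\theta^{-1}\big(1+\kappa\mu^{-1/2}(\widetilde\Sigma X_{j-1}/p)(U)\big)$. This has norm $O(1/\theta)$. Also $|z_j(U)|\le\mu^{-1/2}$.

The martingale Rosenthal inequality (Burkholder, 1973) bounds a fourth moment by a constant times the second moment of the predictable variation plus the fourth moments of the increments. For weights $a_j\in[0,1]$ and $\alpha=\sum a_j^2/\theta$, it gives

$$\Big\|\sum a_jz_j\Big\|_4^4=O(\alpha^2+\alpha/\mu).$$

Now $X_t=\sum_j\gamma^{t-j}(z_j+\frac\kappa\theta\widetilde\Sigma X_{j-1}/p)$, and $\widetilde\Sigma/p$ has norm at most $R$ for $\|\cdot\|_4$. Hence

$$\sup_t\|X_t\|_4\le O(1)+R\kappa\sup_t\|X_t\|_4.$$

The supremum is finite for each $n$, so it is $O(1)$. The bounds on $\Xi_B$ follow by separating $Z_B$ from the conditional means. ∎

**Lemma 2** (Gains). *For a summary $\Omega$ of $\mathcal F_t$,*

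$$\Gamma_t(\Omega)=p\sum_U\mathbb E\,\Psi\big(b\,\mathbb E[m_t(U)\mid\Omega]\big)+o(\mu)\qquad\text{(sparse)},\tag{6}$$

$$\Gamma_t(\Omega)=\frac{R\kappa^2}{2\mu}\Big(\big\|\mathbb E[X_t\mid\Omega]\big\|^2+o(1)\Big)\qquad\text{(dense)}.\tag{7}$$

*Proof.* Let $\bar X=\mathbb E[X_t\mid\Omega]$ and $\bar m=\mu\mathbf 1+\sqrt\mu\bar X$. By Jensen's inequality, $\bar X$ inherits the norm bounds of Lemma 1. Since (1) is linear in $m_t$,

$$\Gamma_t(\Omega)=\mathbb E\,\mathbb E_\pi\Psi(x),\qquad x=b\sqrt\mu\,\langle\bar X,\mathbf 1_f\rangle=b\langle\bar m,\mathbf 1_f\rangle-R\kappa.$$

In the dense regime, use $|\Psi(x)-x^2/2|\le|x|^3$ on $[-1,\infty)$. We have $\mathbb Ex^2=\frac{R\kappa^2}\mu\langle\!\langle\bar X,(I+D)\bar X\rangle\!\rangle$ and $\mathbb E|x|^3=O(\mu^{-3/2})$. This gives (7).

In the sparse regime $\kappa=O(\mu)\to0$. Since $|\Psi'(x)|\le2|x|$ for $x\ge-\frac12$, dropping the shift $R\kappa$ costs $O(\mu^2)$. For $x,y\ge0$,

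$$0\le\Psi(x+y)-\Psi(x)-\Psi(y)\le xy.\tag{8}$$

Splitting $\Psi$ over the subsets of $f$ therefore costs at most

$$b^2\,\mathbb E\,\bar m^\top(\widetilde\Sigma-pI)\bar m=O(\mu^2)+b^2R\mu\langle\!\langle\bar X,D\bar X\rangle\!\rangle=o(\mu).$$

This gives (6). ∎

### A.2 Proof of Theorem 1

**Reduction to independent groups.** Fix $C>0$ and put $H=\lceil C\theta\rceil$. Index the coupled groups of Lemma 1(b) by their age at time $T$, as $f'_0,\dots,f'_{H-1}$. Define

$$a(U)=\max\{g^i:U\subseteq f'_i\},$$

with $a(U)=0$ if no group contains $U$.

Let $n_U$ be the number of these groups that contain $U$. Then $\mathbb E(n_U-1)_+^2\le(Hp)^2=o(\mu)$, so $a$ is within $o(\sqrt\mu)$ of $\sum_ig^i\mathbf 1_{f'_i}$. Lemma 1(b) now gives

$$\|m_T-a\|\le\sqrt\mu\,\big(O(e^{-C})+o(1)\big).$$

For $x,y\ge0$ we have $|\Psi(x)-\Psi(y)|\le|x-y|(x+y)$. So (6) and Cauchy–Schwarz yield

$$\Gamma_T(\Omega)=p\sum_U\mathbb E\,\Psi\big(b\,\mathbb E[a(U)\mid\Omega]\big)+O(\mu e^{-C})+o(\mu).\tag{9}$$

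At most $R$ entries of $a$ equal any given $g^i$. Jensen's inequality and $C\to\infty$ therefore give $\Gamma_T(\mathcal F_T)\le R\mu(\Phi(\infty)+o(1))$. The reverse inequality follows from (6) and the superadditivity in (8). Thus

$$\Gamma_T(\mathcal F_T)=R\mu\big(\Phi(\infty)+o(1)\big).\tag{10}$$

**From a memory to a list.** Let $M=M_T$ and $\varepsilon>0$. Define

$$\mathcal L=\{U:\mathbb E[a(U)\mid M]\ge\varepsilon\},\qquad \mathcal C=\{U\in\mathcal L:a(U)>0\}.$$

Since $\sum_Ua(U)\le RH$, we have $|\mathcal L|\le RH/\varepsilon$. The pair $(M,\mathcal C)$ therefore has entropy at most $S+RH/\varepsilon=(\sigma+o(1))\theta\log n$.

Because $\Psi(x)\le x^2$, the subsets outside $\mathcal L$ contribute $O(\varepsilon C\mu)$ to (9). By Jensen's inequality, those in $\mathcal L$ contribute at most

$$p\,\mathbb E\sum_{U\in\mathcal C}\Psi(ba(U))\le pR\,\mathbb E\,\Phi_n(|\mathcal C|/R)\le pR\,\Phi_n(\mathbb E|\mathcal C|/R).\tag{11}$$

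Here $\Phi_n$ is the concave, piecewise linear interpolation of $y\mapsto\sum_{i<y}\Psi(bg^i)$. It satisfies $\Phi_n(y\theta)/\theta\to\Phi(y)$.

**The price of the list.** Let $\nu(f)$ count the members of $\mathcal C$ contained in $f$. Fix $0<c'<c$ and put $s=c'\log n/R$.

For an independent $f\sim\pi$, we have $\nu(f)\le\sum_i\binom{|f\cap f_i'|}{k}$. Two uniform groups overlap in $j$ nodes with probability $O(n^{-j})$. Hence

$$\log\mathbb Ee^{s\nu(f)}\le H\sum_{j=k}^rO\Big(n^{-j+c'\binom jk/R}\Big)=o(1).\tag{12}$$

To justify the last step, note that $j\mapsto\tau-j+c\binom jk/R$ is convex on the integers $k,\dots,r$. By the definition of $c$, it is nonpositive at $j=k$ and at $j=r$, and hence in between.

DV and (12) give $s\,\mathbb E\nu(f_i')\le I(f_i';M,\mathcal C)+o(1)$. The $f_i'$ are independent, so these informations sum to at most the entropy of $(M,\mathcal C)$. Also $|\mathcal C|\le\sum_i\nu(f_i')$. Therefore

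$$\mathbb E|\mathcal C|/R\le(\sigma/c'+o(1))\,\theta.$$

Insert this in (11) and divide by (10). Letting $c'\uparrow c$, then $\varepsilon\to0$, then $C\to\infty$ proves the converse.

**Attainment.** There are $\binom{A+q}q\le(e(1+A/q))^q$ multisets of at most $q$ items from a universe of size $A$. One epoch thus costs at most $(\varepsilon c+o(1))\theta\log n$ in the cheaper format, and the cache fits in $S$.

The cache knows the subsets of every group of age less than $J\varepsilon\theta$, and knows their ages to within $\varepsilon\theta+1$. This gives an $M$-measurable lower bound on $m_T$. By (6), (8) and the monotonicity of $\Psi$ on $[0,\infty)$, its gain is at least

$$R\mu\big(\Phi((J+1)\varepsilon)-\Phi(\varepsilon)-o(1)\big).$$

Let $\varepsilon\to0$. The case $\sigma=0$ needs no machine. ∎

### A.3 One window of a dense stream

**Lemma 3** (Tilting). *Let $|B|=q=\alpha\theta$, with $\alpha\le1$ and $\alpha\mu\to\infty$. Let $\Lambda$ be a random vector with $\|\Lambda\|_4=O(\alpha^{-1/2})$ and $\|D\Lambda\|=o(\alpha^{-1/2})$. There is a law $Q_\Lambda$ on $q$ groups, determined by $\Lambda$, such that*

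$$\frac1N\,\mathbb E\log\frac{Q_\Lambda(f_B)}{\pi^{\otimes q}(f_B)}\ge\langle\!\langle\Xi_B,\Lambda\rangle\!\rangle-\frac\alpha2\|\Lambda\|^2-o(1).\tag{13}$$

*If also $\alpha\to0$, and $\Omega$ contains the history $\mathcal F$ before $B$, then*

$$\frac1NI(f_B;\Omega\mid\mathcal F)\ge\frac{\|\mathbb E[Z_B\mid\Omega]\|^2}{2\alpha}-o(1).\tag{14}$$

*Proof.* Put $\omega=(\alpha\mu)^{-1/2}$. Obtain $\Lambda'$ from $\Lambda/\sqrt\mu$ by zeroing the entries that exceed 1 in absolute value. This changes the vector by $O(\omega^2)$. Let $Q_\Lambda$ draw i.i.d. groups with probability proportional to $\pi(f)e^{\langle\Lambda',\phi_f\rangle}$.

The exponent is centered and bounded by $2R$, and its expected absolute cube is $O(\omega^3)$. So

$$\mathbb E\log\mathbb E_\pi e^{\langle\Lambda',\phi_f\rangle}\le\tfrac12\mathbb E\,\Lambda'^\top\Sigma\Lambda'+O(\omega^3)=\frac{R\|\Lambda\|^2}{2\mu}+o(\omega^2).$$

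Moreover, $N^{-1}\mathbb E\sum_{j\in B}\langle\Lambda',\phi_{f_j}\rangle=\langle\!\langle\Xi_B,\Lambda\rangle\!\rangle+O(\omega)$. Since $qR/N=\alpha\mu$, this proves (13).

For (14), take $\Lambda=\mathbb E[\Xi_B\mid\Omega]/\alpha$, which is admissible by Lemma 1(c). The right side of (13) becomes $\|\mathbb E[\Xi_B\mid\Omega]\|^2/(2\alpha)-o(1)$. Its left side is at most $N^{-1}$ times

$$\mathbb E\,\mathrm{KL}\big(\mathbb P(f_B\in\cdot\mid\Omega)\,\|\,\pi^{\otimes q}\big)=I(f_B;\Omega\mid\mathcal F)+\sum_{j\in B}\Gamma_{j-1}(\mathcal F_{j-1}).$$

The sum is $O(\alpha N)$ by (7). Replacing $\Xi_B$ by $Z_B$ costs $O(\sqrt\alpha)$. ∎

**The window.** Fix a small $\delta$ and consider any window of $L=\lfloor\delta\theta\rfloor$ steps. Relabel its times as $1,\dots,L$. Write $\mathcal F,X,M$ for the history, counts and state at its start, and $X',M'$ for the counts and state at its end. Put

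$$Z=Z_{[1,L]},\qquad \Xi=\Xi_{[1,L]},\qquad \lambda=g^L,\qquad \delta'=\theta^{-1}\sum_{i<L}g^{2i},\qquad Y_s=X'+\sqrt s\,G.$$

We take $n$ large enough that terms $o(1)$ are absorbed in the powers of $\delta$. Then $\lambda^2=1-2(1-\kappa)\delta+O(\delta^2)$. Both $\delta'$ and $\|Z\|^2$ equal $\delta+O(\delta^2)$. By Lemma 1,

$$X'=\lambda X+Z+O(\delta^{3/2}),\qquad \Xi=\kappa\delta X+Z+O(\delta^{3/2}).\tag{15}$$

The next lemma is the only step of the converse that uses the memory bound.

**Lemma 4** (Retention). *Uniformly for $s\in[\frac1{2\kappa},\frac1\kappa]$, the vector $O=\mathbb E[X'\mid\mathcal F,M',Y_s]-\mathbb E[X'\mid\mathcal F]$ satisfies*

$$\|O\|^2\le\delta\big(\sigma+O(\delta^{1/3})\big).$$

*Proof.* By (15), $\|O\|^2=O(\delta)$ and $\langle\!\langle Z,O\rangle\!\rangle=\|O\|^2+O(\delta^2)$. Define the martingale $V_t=\mathbb E[O\mid\mathcal F_t]$, which starts at $V_0=0$.

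Put $\zeta=\delta^{1/3}$ and $\ell^*=\lfloor\theta/\log\mu\rfloor$. Consider the ages $\ell_0=\lceil N\log\mu\rceil$ and $\ell_{i+1}=\lceil(1+\zeta)\ell_i\rceil$, up to $\ell^*$. There are $(1+O(\zeta))\zeta^{-1}\log\mu$ of them.

For $t\in(\ell^*,L]$, the blocks $B_i(t)=(t-\ell_{i+1},\,t-\ell_i]$ are consecutive. The chain rule gives

$$S\ge\sum_iI\big(f_{B_i(t)};M_t\mid\mathcal F_{t-\ell_{i+1}}\big).\tag{16}$$

Fix $i$ and $t$, and write $\ell=\ell_{i+1}$, $B=B_i(t)$ and $q=|B|$.

*Step 1: simulated futures.* Because of feedback, $V_t$ is not a function of $(\mathcal F,M_t)$. To estimate it, draw $K=\lceil L/(\zeta\ell)\rceil$ conditionally independent copies of $(f_{(t,L]},Y_s)$ given $\mathcal F_t$. Running the machine from $M_t$ on a copy produces a copy of $O$.

Let $\Delta$ be the average of these copies of $O$, minus $V_{t-\ell}$. It is a function of $\Omega=(\mathcal F_{t-\ell},M_t,\text{copies})$. Since $\mathbb E[\Delta\mid\mathcal F_t]=V_t-V_{t-\ell}$,

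$$\langle\!\langle Z_B,\Delta\rangle\!\rangle=\langle\!\langle Z_B,O\rangle\!\rangle,\qquad \|\Delta\|^2\le\|V_t-V_{t-\ell}\|^2+\|O\|^2/K.\tag{17}$$

*Step 2: the copies reveal little.* We claim that, given $\mathcal F_{t-\ell}$, one copy carries $O(N\ell/\theta)$ nats about $f_{(t-\ell,t]}$.

Compare the true law of each later group with (1) evaluated at modified counts, in which $\mathbf 1_{f_j}$ is replaced by $p\mathbf 1$ for $j\in(t-\ell,t]$. This reference law does not use those groups, and its density relative to $\pi$ is at least $1-R\kappa$. By Lemma 1(a), the modification changes the normalized counts by a vector of squared norm $O(\ell/\theta)$. The expected $\chi^2$-divergence per step is therefore $O(\ell/(\mu\theta))$. Over at most $\theta$ steps this totals $O(N\ell/\theta)$.

Given the later groups as well, $Y_s$ observes a vector of squared norm $O(\ell/\theta)$ in Gaussian noise of variance $s$. This adds $O(N\ell/\theta)$ and proves the claim.

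The copies are conditionally independent given $\mathcal F_t$, so together they carry at most $K$ times as much. Since $M_t$ is $\mathcal F_t$-measurable, conditioning on it does not increase this amount. Hence

$$I(f_B;\Omega\mid\mathcal F_{t-\ell})\le I(f_B;M_t\mid\mathcal F_{t-\ell})+O(N\delta/\zeta).\tag{18}$$

*Step 3: one age.* For every real $y$, the main term in (14) is at least $y\langle\!\langle Z_B,\Delta\rangle\!\rangle-\frac12\alpha y^2\|\Delta\|^2$, where $\alpha=q/\theta$. Take $y=\theta/\ell$ and use (17) and (18):

$$\frac1NI(f_B;M_t\mid\mathcal F_{t-\ell})\ge\frac\theta\ell\langle\!\langle Z_B,O\rangle\!\rangle-\frac{q\theta}{2\ell^2}\Big(\|V_t-V_{t-\ell}\|^2+\frac{\zeta\ell}L\|O\|^2\Big)-O(\zeta^2).$$

Now average over $t\in(\ell^*,L]$. Every time farther than $\ell^*$ from the ends of the window lies in exactly $q$ of the blocks $B_i(t)$. Thus $q^{-1}\sum_tZ_{B_i(t)}=Z+o(1)$. Orthogonality of martingale increments gives $\sum_t\|V_t-V_{t-\ell}\|^2\le\ell\|O\|^2$.

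Since $q/\ell=\zeta/(1+\zeta)+o(1)$, the average is at least

$$\frac q{\ell\delta}\Big(\langle\!\langle Z,O\rangle\!\rangle-\frac{1+\zeta}2\|O\|^2\Big)-O(\zeta^2)=\zeta\,\frac{\|O\|^2}{2\delta}-O(\zeta^2).$$

Summing over $i$ in (16) gives $S/N\ge\big(\|O\|^2/(2\delta)-O(\zeta)\big)\log\mu$, which is the assertion. ∎

**Lemma 5** (Gaussian replacement). *For fixed $s>0$,*

$$h(Y_s\mid M)=h\big(\lambda X+\sqrt{s+\delta'}\,G\mid M\big)+o(N).$$

*Proof.* By Lemma 1(b), $X'=\lambda X+W+o(1)$. Here $W=\sum_ja_j\phi_{f_j'}$, with $a_j=g^{L-j}/\sqrt\mu$, is independent of $\mathcal F$. Put

$$W_j=\sum_{i\ge j}a_i\phi_{f_i'}+\sqrt{s/2}\,G,\qquad s_j=\frac s2+p\sum_{i\ge j}a_i^2,$$

so that $s_1=s/2+\delta'$ and $s_{L+1}=s/2$.

We bound $I(f_j';W_j)$ by the nearest-neighbor decoding argument (Lapidoth, 1996). Apply DV to the function $y\langle\phi_{f_j'},W_j\rangle$ with $y=a_j/s_j$. Its mean is $ya_jR(1-p)$.

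For any fixed $f$, the variable $\langle\phi_f,\phi_{f_i'}\rangle$ is centered and bounded, with variance $pR(1+o(1))$. Also $ya_i=O(1/\mu)$. The logarithmic moment generating function under independence is therefore at most $(1+o(1))y^2Rs_j/2$. Hence

$$I(f_j';W_j)\ge(1-o(1))\,\frac N2\cdot\frac{s_j-s_{j+1}}{s_j}.$$

By the chain rule, these terms sum to the information between all the $f_j'$ and $W_1$. That information equals $h(W_1)-\frac N2\log(\pi es)$, where in this formula and the next $\pi$ is the number. So $h(W_1)\ge\frac N2\log(2\pi es_1)-o(N)$.

Since $\|W_1\|^2\le s_1$, the divergence of $W_1$ from $\mathcal N(0,s_1I)$ is $o(N)$. Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance by $2s_1$ times this divergence. We can therefore couple $W_1$ to a $\mathcal N(0,s_1I)$ vector with error $o(1)$, independently of $\mathcal F$.

The remaining half of the noise makes entropy Lipschitz, as in Polyanskiy & Wu (2016). For random vectors $A_0,A_1$, let $\widetilde Y_u=A_0+u(A_1-A_0)+\sqrt{s/2}\,\widetilde G$, with a fresh Gaussian $\widetilde G$. The continuity equation gives

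$$\frac d{du}h(\widetilde Y_u\mid M)=\sqrt{2/s}\;\mathbb E\big\langle\mathbb E[\widetilde G\mid\widetilde Y_u,M],\,A_1-A_0\big\rangle.$$

This is at most $N\sqrt{2/s}\,\|A_1-A_0\|$ in absolute value. Apply it with $A_0=X'+\sqrt{s/2}\,G$ and with $A_1$ equal to $\lambda X$ plus the coupled Gaussian. ∎

At one particular noise level, $Y_s$ makes the window almost independent of the past.

**Lemma 6** (Screening). *For $Y=Y_{1/\kappa}$, we have $I(f_{[1,L]};\mathcal F\mid Y)=O(\delta^{3/2})N$.*

*Proof.* Use $Q_{\kappa Y}$ from Lemma 3 as a reference law for the window given $Y$. Then

$$I(f_{[1,L]};\mathcal F\mid Y)\le I(f_{[1,L]};Y\mid\mathcal F)+\sum_{j=1}^L\Gamma_{j-1}(\mathcal F_{j-1})-\mathbb E\log\frac{Q_{\kappa Y}(f_{[1,L]})}{\pi^{\otimes L}(f_{[1,L]})}.$$

Put $x=\|X\|^2$. We evaluate the three terms divided by $N$, up to errors $O(\delta^{3/2})$.

- The first is at most $\frac\kappa2\|X'-\mathbb E[X'\mid\mathcal F]\|^2=\frac{\kappa\delta}2$, by the Gaussian capacity bound.
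- The second is $\frac{\kappa^2\delta x}2$, by (7) and $\|X_j-X\|=O(\sqrt\delta)$.
- By (13) and (15), the subtracted term is at least
$$\kappa\langle\!\langle\Xi,X'\rangle\!\rangle-\frac{\delta\kappa^2}2\|Y\|^2=\kappa(\delta+\kappa\delta x)-\frac{\delta\kappa^2}2\Big(x+\frac1\kappa\Big)=\frac{\kappa\delta}2+\frac{\kappa^2\delta x}2.$$

The main terms cancel. ∎

### A.4 Proof of Theorem 2

By Lemma 1(b), $\|X_T\|^2\to1/(2(1-\kappa))$. By (7), a machine's share is therefore

$$1-2(1-\kappa)\,\big\|X_T-\mathbb E[X_T\mid M_T]\big\|^2+o(1).$$

It remains to show that the optimal squared error tends to $P_\sigma$. The root of (2) is unique because $\rho$ divided by the squared bracket increases from 0 to 1.

**An effective variance.** For counts $X$ and state $M$ at any time, let $\mathcal H(s)=N^{-1}h(X+\sqrt sG\mid M)$. By de Bruijn's identity, $j(s)=2\mathcal H'(s)$ is the conditional Fisher information per coordinate.

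Write $P=\|X-\mathbb E[X\mid M]\|^2$. The Cramér–Rao and Stam (1959) inequalities give

$$\frac1{P+s}\le j(s)\le\frac1s,\qquad j(s+t)\le\frac{j(s)}{1+t\,j(s)}.$$

They hold for each value of $M$ and survive averaging by Jensen's inequality. Thus $u(s)=1/j(s)-s$ is nondecreasing and lies in $[0,P]$.

Put $\eta=\delta^{1/4}$, $w=1/\kappa$ and $v=w-\eta$. Define the *effective variance* $u\in[0,P]$ by

$$\mathcal H(w)-\mathcal H(v)=\tfrac12\psi(u),\qquad \psi(z)=\log\frac{z+w}{z+v}.$$

The function $1/(u(s)+s)-1/(u+s)$ integrates to zero over $[v,w]$. It changes sign at most once, from positive to negative. Hence, for $v_1\ge v$, $w_1\ge w$ and $v_1<w_1$,

$$\mathcal H(w_1)-\mathcal H(v_1)\le\frac12\log\frac{u+w_1}{u+v_1}.\tag{19}$$

**The recursion.** Let $u$ and $u'$ be the effective variances at the start and end of a window. Realize $Y_w=Y_v+\sqrt\eta\,\widetilde G$ with a fresh Gaussian $\widetilde G$. Since $\widetilde G$ is independent of $(M,M')$,

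$$\tfrac N2\psi(u')=I(\widetilde G;Y_w\mid M')\le I(\widetilde G;Y_w\mid M,M')=h(Y_w\mid M,M')-h(Y_v\mid M,M').$$

We have $h(Y_s\mid M,M')=h(Y_s\mid M)-I(M';Y_s\mid M)$. Since $M$ is $\mathcal F$-measurable, the chain rule also gives

$$I(M';Y_s\mid M)=I(M';\mathcal F\mid M)+I(M';Y_s\mid\mathcal F)-I(M';\mathcal F\mid M,Y_s).$$

Subtract these identities at $s=v$ and $s=w$, and drop one nonpositive term. This yields $\frac N2\psi(u')\le T_1+T_2+T_3$, where

$$\begin{aligned}T_1&=h(Y_w\mid M)-h(Y_v\mid M),\\ T_2&=I(M';Y_v\mid\mathcal F)-I(M';Y_w\mid\mathcal F),\\ T_3&=I(M';\mathcal F\mid M,Y_w).\end{aligned}$$

*First term.* Put $\tilde u=\lambda^2u+\delta'$. Apply Lemma 5, and then (19) with $v_1=(v+\delta')/\lambda^2$ and $w_1=(w+\delta')/\lambda^2$. This gives $T_1\le\frac N2\psi(\tilde u)+o(N)$.

*Second term.* The I-MMSE identity (Guo et al., 2005) states that the derivative of $I(X';Y_s\mid\cdot)$ with respect to $1/s$ is half the minimum Euclidean mean-square error. Also

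$$I(M';Y_s\mid\mathcal F)=I(X';Y_s\mid\mathcal F)-I(X';Y_s\mid\mathcal F,M').$$

Hence

$$T_2=\frac12\int_v^w\Big[\mathrm{mmse}(X'\mid\mathcal F,Y_s)-\mathrm{mmse}(X'\mid\mathcal F,M',Y_s)\Big]\frac{ds}{s^2}.$$

Removing $Y_s$ from the first error can only increase it, so the bracket is at most $N\|O\|^2$. Lemma 4 gives $T_2\le\frac N2\eta\delta\,(\sigma\kappa^2+O(\eta))$.

*Third term.* The state $M'$ is a function of $M$ and the window, and $M$ is a function of $\mathcal F$. So Lemma 6 gives $T_3\le I(f_{[1,L]};\mathcal F\mid Y_w)=O(\eta^2\delta)N$.

Together,

$$\psi(u')\le\psi(\tilde u)+\eta\delta\,\big(\sigma\kappa^2+O(\eta)\big).$$

For $0\le z\le\tilde u$ we have $-\psi'(z)\ge\eta/(\tilde u+w)^2$. Since $u=O(1)$, it follows that

$$u'\ge\tilde u-\delta\big(\sigma\kappa^2+O(\eta)\big)(\tilde u+w)^2=u+\delta\,\mathcal R(u)-O(\delta\eta).$$

On $[0,\infty)$, the polynomial $\mathcal R$ has slope at most $-2(1-\kappa)$. For small $\delta$, the map $u\mapsto u+\delta\mathcal R(u)$ is increasing on the bounded range of $u$. Therefore

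$$(P_\sigma-u')_+\le\big(1-2(1-\kappa)\delta\big)(P_\sigma-u)_++O(\delta\eta).$$

Iterate over the $\lceil\delta^{-2}\rceil$ windows that precede $T$. At time $T$ we get $P\ge u\ge P_\sigma-O(\eta)$. Letting $\delta\to0$ proves the converse.

**Attainment.** Consider the rotating counters. Decoding is exact unless $|\Xi(U)|>\delta^{-2}$, and it always errs by at most $2|\Xi(U)|$. By the fourth moments in Lemma 1(c), decoding, rounding and clipping each add $O(\delta^2)$ to the norm of the error.

Let $e=X-\widehat X$ be the error at the start of a window and $e'$ the error at its end. By (4) and (15),

$$\|e'\|\le\big\|\lambda e+Z-\beta\mathbf 1_{\mathcal S}\cdot(\kappa\delta e+Z)\big\|+O(\delta^{3/2}).$$

The set $\mathcal S$ is independent of $(e,Z)$, and $Z$ has conditional mean zero given the past. Hence

$$\|e'\|^2\le\big(1-2\delta(1-\kappa+\sigma\kappa\beta)\big)\|e\|^2+\delta(1-2\sigma\beta+\sigma\beta^2)+O(\delta^{3/2})(1+\|e\|^2).$$

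Without the error term, this recursion is a contraction. Its fixed point is $P_\sigma$, because $\beta=1+\kappa P_\sigma$ and $\mathcal R(P_\sigma)=0$.

The initial error is zero, so $\|e\|^2\le P_\sigma+O(\sqrt\delta)$ at every window boundary. Within a window, $X_t$ moves by $O(\sqrt\delta)$, so the same bound holds at every time.

To fit the budget exactly, run the machine with any $\sigma'<\sigma$. Then let $\delta\to0$ and $\sigma'\uparrow\sigma$, using the continuity of $P_\sigma$. The case $\sigma=0$ needs no machine. ∎

### A.5 Proofs of the corollaries

**Corollary 1.** The share $\rho_n(S)$ is nondecreasing in $S$, and both theorems apply along subsequences. Each limit is zero exactly when $\sigma=0$. The sparse limit is below one for finite $\sigma$ and tends to one as $\sigma\to\infty$. The dense limit equals one exactly when $\sigma=1$. ∎

**Corollary 2.** Round $X_T$ to $\delta\mathbb Z\cap[-1/\delta,1/\delta]$. This takes $O(N\log(1/\delta))$ bits and has squared error $O(\delta^2)$ by Lemma 1(c). By (7), it retains a share $1-O(\delta^2)-o(1)$. The second assertion is Theorem 2 with $\sigma=0$. ∎
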